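# Sparse Bayesian Learning with Learned Temporal Correlation: Stable Recovery at the Global Minimum and a Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimum of the T-SBL cost function for the multiple measurement vector problem with $N$ sensors, $L$ snapshots and $K$ sources. Zhang and Rao showed that this minimum recovers the sources if $K<(N+L)/2$, noise is absent, and the temporal correlation matrices are held fixed. T-SBL, however, learns its correlation matrix and its noise variance. We analyze the joint minimum. If the source matrix has rank $r$, is the unique sparsest solution, and satisfies $K<N$ and $K\le r(N+r-1)/(2r-1)$, then at small noise the joint minimum over the variances and the correlation matrix has exactly the true support. Its error is of the order of the noise level. The bound on $K$ is sharp for every full-spark dictionary with enough columns, and generic sources need only $K<N$. For Gaussian noise and $L<N$, the error bound still holds when the noise variance is also learned. We also identify the diversity measure that T-SBL minimizes as the noise vanishes. It is an explicit function of the generalized Hamming weights of the solution, and it can prefer a solution that is not the sparsest.

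## I. Introduction

The multiple measurement vector (MMV) model is
$$Y=\Phi X_{\rm gen}+V.\tag{1}$$
Here $Y\in\mathbb R^{N\times L}$ is observed and $V$ is noise. The dictionary $\Phi\in\mathbb R^{N\times M}$, $M\ge N$, has the unique representation property (URP): every $N$ of its columns are linearly independent. The source matrix $X_{\rm gen}$ has rank $r$, and its nonzero rows form a set $S$ of size $K\ge1$. It is the unique sparsest solution of the noiseless problem whenever $K<(N+r)/2$ [6], [7].

Sparse Bayesian learning (SBL) [2] estimates the variances of the sources by maximizing the marginal likelihood. Wipf and Rao showed that its noiseless global minimum is maximally sparse [3] and extended the method to the MMV model [4]. Zhang and Rao [1] gave the $i$-th source a temporal covariance $\gamma_iB_i$. Their T-SBL algorithm sets $B_i=B$ and learns the variances $\gamma$, the matrix $B$ and the noise variance $\lambda$. Their main theorem, proved by the method of [5], assumes $r=L$ and $K<(N+L)/2$. It states that, as $\lambda\to0$, the global minimizer over $\gamma$ returns $X_{\rm gen}$ for any positive definite $B_i$. The argument selects the sparsest solution whenever that solution is unique and $K<N$.

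In that proof the $B_i$ are fixed before $\lambda$ tends to zero. The conclusion is not uniform in $B$, and the maximum likelihood estimate of $B$ can degenerate as $\lambda\to0$ (Section V-A). The theorem therefore does not describe the minimum that T-SBL seeks.

Later results of this kind also minimize over the variances. Zhang, Zhu and Xia [8] adapt the theorem to a diversified block prior. Khanna and Murthy [9] give finite-sample support guarantees for a constrained form of the case $B=I$ with Gaussian sources. Ye, Kim and Bresler [10] modify the penalty of that case. Xiao and Slock [11] study SBL, including noise variance estimation, in a large-system limit. In statistics, boundedness of Kronecker-structured likelihoods has been related to stability in invariant theory [12], [13], for models with no additive noise or overcomplete dictionary. We know of no recovery theorem for the joint minimum of the T-SBL cost.

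This paper provides such a theorem and determines its exact range.

- With $B$ learned, we prove exact support recovery and stability at positive $\lambda$, for any rank $r$ (Theorem 1). The range of $K$ contains that of [1].
- We prove stability when $\gamma$, $B$ and $\lambda$ are all learned (Theorem 2).
- We show that the threshold $r(N+r-1)/(2r-1)$ is sharp (Theorem 3). Beyond it, learning $B$ can move the global minimum away from the unique sparsest solution.
- For arbitrary data, we find the diversity measure that the joint minimum minimizes as $\lambda\to0$ (Theorem 4).

Section II sets up the cost function, and Section III states the recovery theorems. Section IV develops the diversity measure on which they rest. Sections V and VI contain discussion and conclusions, and the Appendix contains the proofs.

We use the following notation.

- $Z_i$ is the $i$-th row of $Z$, and $Z_I$ consists of the rows indexed by $I$. The set of nonzero rows is $\operatorname{supp}Z$, and its size is $\|Z\|_0$.
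- $\phi_i$ is the $i$-th column of $\Phi$, and $\Phi_T$ consists of the columns indexed by $T$. Their span is $E_T$, and $P_T^\perp$ is the projector onto $E_T^\perp$.
- $x_+=\max(x,0)$, $\log_+x=\max(\log x,0)$, and $p(A)=\sum_{k\in A}p_k$.
- $c$ and $C$ are positive constants that may change from line to line. They never depend on the hyperparameters, the noise level or the noise realization.

## II. Block Sparse Bayesian Learning Framework

Let $y=\operatorname{vec}(Y^T)$, $\Gamma=\operatorname{diag}(\gamma)$ and $\Theta=(\gamma,B,\lambda)$, with $\gamma\ge0$, $B\succeq0$ and $\lambda>0$. The T-SBL cost and source estimate [1] are
$$\mathcal L(\Theta)=f+\log|\Sigma_y|,\qquad f=y^T\Sigma_y^{-1}y,\qquad \Sigma_y=\lambda I+(\Phi\Gamma\Phi^T)\otimes B,\tag{2}$$
$$\operatorname{vec}(\widehat X^T)=\big((\Gamma\Phi^T)\otimes B\big)\Sigma_y^{-1}y.\tag{3}$$
Both are unchanged by $(\gamma,B)\mapsto(a\gamma,B/a)$ for $a>0$. For fixed $\lambda$ the minimum over $(\gamma,B)$ is attained, because the cost is continuous and is coercive in $\gamma$ once $\operatorname{Tr}B=1$.

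Let $b_1\le\dots\le b_L$ be the eigenvalues of $B$, with orthonormal eigenvectors $q_j$, and put $Q_j=[q_1,\dots,q_j]$. With $\Sigma_j=\lambda I+b_j\Phi\Gamma\Phi^T$ and $w_j=\Sigma_j^{-1}Yq_j$,
$$\mathcal L=\sum_j\big(q_j^TY^Tw_j+\log|\Sigma_j|\big),\qquad \widehat Xq_j=b_j\Gamma\Phi^Tw_j,\qquad (Y-\Phi\widehat X)q_j=\lambda w_j.\tag{4}$$
We also use the standard variational formula (see, e.g., [14])
$$f=\min_Z\Big\{\lambda^{-1}\|Y-\Phi Z\|_F^2+\sum_iZ_i(\gamma_iB)^\dagger Z_i^T\Big\}.\tag{5}$$
Here each $Z_i^T$ ranges over the column space of $\gamma_iB$, and the minimum is attained at $\widehat X$.

Sort the variances as $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$, breaking ties arbitrarily. Let $T_k$ index the first $k$ of them, and set
$$s_{kj}=\gamma_{(k)}b_j\qquad(1\le k\le N,\ 1\le j\le L).$$

**Lemma 1.** *For all $Y$, $\Theta$, $k$ and $j$, with $C$ depending only on $\Phi$ and $L$:*

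*(a) $\big|\log|\Sigma_y|-\sum_{k,j}\log(\lambda+s_{kj})\big|\le C$.*

*(b) $\|Y-\Phi\widehat X\|_F^2\le\lambda f$ and $\sum_{i\notin T_{k-1}}\|\widehat X_iQ_j\|_2^2\le s_{kj}f$.*

*(c) $\|P^\perp_{T_{k-1}}YQ_j\|_F^2\le C(\lambda+s_{kj})f$.*

## III. Analysis of the Global Minimum

Put $Y_0=\Phi X_{\rm gen}$ and
$$K^*(N,r)=\frac{r(N+r-1)}{2r-1}.$$
We assume $K<N$ and one of the following two conditions.

**(A)** $X_{\rm gen}$ is the unique sparsest solution of $\Phi X=Y_0$, and $K\le K^*(N,r)$.

**(B)** The column space $\mathcal Y$ of $Y_0$ is in general position in $E_S$. That is, for every index set $T$,
$$\dim(\mathcal Y\cap E_T)=\big(r+\dim(E_S\cap E_T)-K\big)_+.$$

Since $K^*(N,r)>(N+r-1)/2$, condition (A) holds whenever $K<(N+r)/2$. In particular, it holds under the hypothesis of [1]. For rank two, $K^*=2(N+1)/3$.

Condition (B) holds if the nonzero rows of $X_{\rm gen}$ form a product $GH$, where $H\in\mathbb R^{r\times L}$ is any matrix of rank $r$ and $G\in\mathbb R^{K\times r}$ avoids a null set. Indeed, a generic subspace meets each of finitely many given subspaces in the least possible dimension. Thus (B) covers almost every source matrix with $K<N$.

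### A. Learned Correlation Matrix

**Theorem 1.** *Assume $K<N$ and (A) or (B), and let $0\le\kappa<1$. There are $\lambda_0,C>0$, depending only on $\Phi$, $X_{\rm gen}$ and $\kappa$, with the following property. If $0<\lambda\le\lambda_0$ and $\|V\|_2^2\le\kappa\lambda$, then every global minimizer $(\widehat\gamma,\widehat B)$ of (2) satisfies*
$$\operatorname{supp}\widehat\gamma=\operatorname{supp}\widehat X=S,\qquad\|\widehat X-X_{\rm gen}\|_F\le C\sqrt\lambda.$$

The support is exact at positive $\lambda$, with no pruning threshold. The proof also gives the error bound at every point whose cost is within $1$ of the minimum, so that bound does not rely on allowing singular $B$.

### B. Learned Correlation Matrix and Noise Variance

**Theorem 2.** *Assume $K<N$, $L<N$, and (A) or (B). Let $V=\sigma W$, where $W$ has independent standard Gaussian entries, and let $0<\delta<1$. There are $\sigma_0,C>0$, depending only on $\Phi$, $X_{\rm gen}$ and $\delta$, such that for each $0<\sigma\le\sigma_0$ the following holds with probability at least $1-\delta$.*

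*The cost (2) is bounded below over all $(\gamma,B,\lambda)$. At every $\Theta$ with $\mathcal L(\Theta)\le\inf\mathcal L+1$, the $K$ largest variances are those indexed by $S$, and*
$$\lambda\le C\sigma^2,\qquad\|\widehat X-X_{\rm gen}\|_F\le C\sigma.$$

This estimator is given none of $K$, $r$, $\sigma$ or the temporal correlation. The condition $L<N$ is automatic under the hypothesis of [1], where $L\le K<N$.

### C. Sharpness of the Threshold

**Theorem 3.** *Let $1\le r\le L$ and $K^*(N,r)<K<N$. Let $\Phi$ be any URP dictionary with $M\ge2K+1$. There is a matrix $X_{\rm gen}$ of rank $r$ with $K$ nonzero rows such that, for $Y=\Phi X_{\rm gen}$:*

*(a) $X_{\rm gen}$ is the unique sparsest solution.*

*(b) For some $\eta>0$ and all sufficiently small $\lambda$, every global minimizer over $(\gamma,B)$ has $\|\widehat X-X_{\rm gen}\|_F\ge\eta$.*

For example, the theorem applies to $N=6$, $L=r=2$ and $K=5$. On the same data, every fixed positive definite $B$ recovers $X_{\rm gen}$ as $\lambda\to0$, by the argument of [1].

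## IV. The Diversity Measure Induced by a Learned Correlation Matrix

For $Z\in\mathbb R^{M\times L}$ and a subspace $U\subseteq\mathbb R^L$, let $\operatorname{supp}(ZU)$ be the set of rows of $Z$ that do not annihilate $U$. Define
$$n_Z(U)=\min\{N,|\operatorname{supp}(ZU)|\},\qquad d_j(Z)=\min_{\dim U=j}n_Z(U).$$
Then $0=d_0\le d_1\le\dots\le d_L=:n$, where $n=\min(N,\|Z\|_0)$. For $Z$ of full column rank, these are Wei's generalized Hamming weights [15] of the column space of $Z$, truncated at $N$. Our diversity measure is the value of a linear program:
$$h(Z)=\min_{u,v}\Big\{\sum_{k=1}^{n}\sum_{j=1}^L(u_k+v_j)_+\ :\ u_k+v_j\ge1\text{ whenever }k\le d_j(Z)\Big\}.\tag{6}$$

Let $\underline d_j(Z)$ be the greatest convex minorant of $j\mapsto d_j(Z)$. Denote its breakpoints by $0=j_0<\dots<j_m=L$, and put
$$n_\alpha=d_{j_\alpha},\qquad I_\alpha=\{n_{\alpha-1}+1,\dots,n_\alpha\},\qquad J_\alpha=\{j_{\alpha-1}+1,\dots,j_\alpha\}.$$
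The slopes are nonnegative and strictly increasing, so only $I_1$ can be empty. We ignore an empty $I_1$ below.

This polygon, and the chain of subspaces used in Appendix C, come from the Harder–Narasimhan theory of linear codes developed by Randriambololona [16]. Letting a covariance degenerate along such a chain is the mechanism behind the unbounded likelihoods in [12], [13]. Here the term $\lambda I$ stops the degeneration, which produces the positive part in (6).

**Lemma 2.** *Let $e_1,\dots,e_L$ be integers with $\underline d_j(Z)\le e_j\le N$.*

*(a) Suppose $u_k+v_j\ge1$ whenever $k\le e_j$. Let $\bar u_\alpha$ and $\bar v_\beta$ be the averages over $I_\alpha$ and $J_\beta$. Then $\bar u_\alpha+\bar v_\beta\ge1$ for $\alpha\le\beta$, and*
$$\sum_{k\le n}\sum_j(u_k+v_j)_+\ \ge\ \sum_{\alpha,\beta}|I_\alpha||J_\beta|(\bar u_\alpha+\bar v_\beta)_+\ \ge\ h(Z).$$

*(b) If $s_{kj}\ge\tau>0$ whenever $k\le e_j$, then for every $\mu>0$,*
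$$\sum_{k\le n}\sum_j\log_+(s_{kj}/\mu)\ge h(Z)\log(\tau/\mu).$$

*(c) For $0\le j\le L$, we have $h(Z)\le n(L-j)+L\,\underline d_j(Z)$. In particular $h(Z)\le n\operatorname{rank}Z$, with equality if $\underline d$ is linear on $[L-\operatorname{rank}Z,\,L]$.*

**Lemma 3.** *For each $Z$ there are a constant $C$ and an open neighborhood $\mathcal N$ of $Z$, depending only on $\Phi$ and $Z$, such that the following hold for all $Y$ and $0<\lambda\le1$.*

*(a) Some $(\gamma,B)$ has $\mathcal L\le(NL-h(Z))\log\lambda+\lambda^{-1}\|Y-\Phi Z\|_F^2+C$.*

*(b) Every $(\gamma,B)$ with $\widehat X\in\mathcal N$ has $\mathcal L\ge(NL-h(Z))\log\lambda-C$.*

These two bounds describe the joint minimum for arbitrary data.

**Theorem 4.** *Fix any $Y$, and let $h^*=\min\{h(Z):\Phi Z=Y\}$. As $\lambda\to0$,*
$$\min_{\gamma,B}\mathcal L=(NL-h^*)\log\lambda+O(1).$$
*The estimates $\widehat X$ at the global minimizers stay bounded. Each of their limit points minimizes $h(Z)$ subject to $\Phi Z=Y$.*

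So a solution is recovered if it is the unique minimizer of $h$, and it is not even a limit point if it fails to minimize $h$. For fixed $B$, the corresponding measure is $Ln$ [1]. For $L=2$, evaluating (6) gives $h=\min(2n,\,n+2d_1)$. A learned $B$ thus rewards a solution for having a very sparse combination of columns.

To apply these tools to $X_{\rm gen}$, define from now on
$$e_j=\min\{|T|:\ Y_0U\subseteq E_T\text{ for some }U\text{ with }\dim U=j\}.\tag{7}$$
Note that $e_0=0$ and $e_j\le K$. Conditions (A) and (B) enter the proofs only through the next lemma.

**Lemma 4.** *Assume $K<N$ and (A) or (B).*

*(a) If $\mathcal Y\subseteq E_T$ and $|T|\le K$, then $T=S$.*

*(b) $e_j\ge\underline d_j(X_{\rm gen})$ for all $j$.*

**Lemma 5.** *Assume $K<N$ and (A) or (B), and write $h=h(X_{\rm gen})$. Let $C_0\ge1$ and $\|V\|_F\le C_0\sigma$. For sufficiently small $\sigma$, the following hold with constants depending only on $\Phi$, $X_{\rm gen}$ and $C_0$.*

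*(a) Suppose $\lambda(1+f)\ge\sigma^2/C_0$ and*
$$\mathcal L(\Theta)\le(NL-h)\log\sigma^2+C_0.\tag{8}$$
*Then $\mathcal L(\Theta)\ge(NL-h)\log\sigma^2-C$, and*
$$f\le C,\qquad\lambda\le C\sigma^2,\qquad s_{K+1,L}\le C\sigma^2.\tag{9}$$

*(b) If (9) holds with a given constant, then for sufficiently small $\sigma$ we have $T_K=S$, $s_{KL}\ge c$ and $\|\widehat X-X_{\rm gen}\|_F\le C\sigma$. Here the constants may also depend on the one in (9).*

## V. Discussions

### A. The Matrix $B$: Fixed Versus Learned

The fixed-$B$ theorem is not uniform in $B$. Fix $\lambda$ and take $B=\operatorname{diag}(\epsilon,1,\dots,1)$ with $L\ge2$. The minimizing $\gamma$ stays bounded as $\epsilon\to0$, because the cost at $\gamma=0$ does not depend on $\epsilon$ and the cost is uniformly coercive. By (4), the first column of $\widehat X$ tends to zero, whatever the data.

Degenerate matrices also occur at the joint minimum. In the setting of Theorem 1, suppose $h(X_{\rm gen})<KL$. This happens, for instance, if $L=r=2$, $K=3$ and one column of $X_{\rm gen}$ has a single nonzero entry. If $\widehat B$ had bounded condition number along a sequence $\lambda\to0$, then $s_{KL}\ge c$ and Lemma 1(a) would give $\mathcal L\ge(NL-KL)\log\lambda-C$. This contradicts Lemma 3(a). Hence Theorem 1 cannot be obtained from [1] by restricting $B$ to a compact set of positive definite matrices.

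### B. The Parameter $\lambda$

Theorem 2 needs some restriction on $L$. If $L>N$, take $\Gamma=I$ and let $B$ be the projector onto the row space of $Y$. Then $\mathcal L\to-\infty$ as $\lambda\to0$. We do not treat the boundary case $L=N$.

Sharing $B$ among the sources is also essential. With a free $B_i$ for each source and $L\ge2$, take a solution $Z$ with at most $N$ nonzero rows and set $\gamma_iB_i=Z_i^TZ_i$. Again the cost tends to $-\infty$ as $\lambda\to0$. This supports the choice of a single matrix in [1], and it is the shared model that we have analyzed.

### C. Limitations

The constants come from compactness arguments. We make no claim about their dependence on the dimensions, and the required signal-to-noise ratio may be very large. As in Theorem 1 of [1], the results concern the global minimum. They do not assert that the EM iteration, or its T-MSBL approximation, reaches it.

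## VI. Conclusions

The global minimum guarantee for T-SBL extends to a learned correlation matrix, to small noise and, for $L<N$, to a learned noise variance. Learning the correlation matrix replaces the row count by the measure (6). Among source matrices with $K<N$ that are uniquely sparsest, recovery is guaranteed exactly up to $K=r(N+r-1)/(2r-1)$. Generic source matrices are recovered for every $K<N$.

## Appendix

### A. Proof of Lemma 1

Let $\omega_1\ge\dots\ge\omega_N$ be the eigenvalues of $\Phi\Gamma\Phi^T$. Since $\Phi\Gamma\Phi^T\succeq\gamma_{(k)}\Phi_{T_k}\Phi_{T_k}^T$, the URP gives $\omega_k\ge c\gamma_{(k)}$. Removing the terms indexed by $T_{k-1}$ is a change of rank at most $k-1$, and it leaves a matrix of norm at most $\|\Phi\|_2^2\gamma_{(k)}$. Hence $\omega_k\le\|\Phi\|_2^2\gamma_{(k)}$. The eigenvalues of $\Sigma_y$ are $\lambda+\omega_kb_j$, which proves (a).

Part (b) follows from (5) at $Z=\widehat X$, because $\gamma_ib_l\le s_{kj}$ for $i\notin T_{k-1}$ and $l\le j$. For (c), write $Y=(Y-\Phi\widehat X)+\Phi\widehat X$. The projector annihilates the columns indexed by $T_{k-1}$, so (b) applies. ∎

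### B. Proof of Lemma 2

(a) If $\alpha<\beta$, $k\in I_\alpha$ and $j\in J_\beta$, then $k\le n_{\beta-1}\le\underline d_j\le e_j$. Averaging the constraints gives $\bar u_\alpha+\bar v_\beta\ge1$.

For $\alpha=\beta$, let $\xi$ be uniform on $(0,1]$ and put
$$k=n_{\alpha-1}+\lceil\xi|I_\alpha|\rceil,\qquad j=j_{\alpha-1}+\lceil\xi|J_\alpha|\rceil.$$
These indices are uniform on $I_\alpha$ and $J_\alpha$. Moreover $e_j\ge\underline d_j\ge n_{\alpha-1}+\xi|I_\alpha|$, and $e_j$ is an integer, so $e_j\ge k$. Taking expectations gives $\bar u_\alpha+\bar v_\alpha\ge1$.

The first displayed inequality is Jensen's inequality on each block. For the second, if $j\in J_\beta$ and $k\le d_j$, then $k\le n_\beta$, so $k\in I_\alpha$ for some $\alpha\le\beta$. Thus the averaged vectors are feasible in (6).

(b) The claim is trivial if $\tau\le\mu$. Otherwise, replace any zero $\gamma_{(k)}$ or $b_j$ by a positive number so small that no term $\log_+(s_{kj}/\mu)$ changes. Then apply (a) to
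$$u_k=\frac{\log(\gamma_{(k)}/\mu)}{\log(\tau/\mu)},\qquad v_j=\frac{\log b_j}{\log(\tau/\mu)}.$$

(c) Fix $j$. Take $v_l=-1$ for $l\le j$ and $v_l=0$ otherwise. Take $u_k=2$ for $k\le d_j$ and $u_k=1$ otherwise. This pair is feasible and has value $n(L-j)+Ld_j$. So the affine function $j\mapsto(h(Z)-n(L-j))/L$ lies below $d$, and hence below $\underline d$.

At $j=L-\operatorname{rank}Z$ we have $d_j=0$, which gives $h(Z)\le n\operatorname{rank}Z$. In the linear case the last block has size $n\times\operatorname{rank}Z$, and (a) gives the reverse inequality. ∎

### C. Proof of Lemma 3

(a) Choose subspaces $U_\alpha$ with $\dim U_\alpha=j_\alpha$ and $n_Z(U_\alpha)=n_\alpha$. We first show that they are nested, as in [16].

We have
$$\operatorname{supp}(Z(U+U'))=\operatorname{supp}(ZU)\cup\operatorname{supp}(ZU'),\qquad\operatorname{supp}(Z(U\cap U'))\subseteq\operatorname{supp}(ZU)\cap\operatorname{supp}(ZU').$$
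The set function $\min(N,|\cdot|)$ is monotone and submodular, so $n_Z$ is submodular. Let $\theta_\alpha$ be the slope of $\underline d$ on $[j_{\alpha-1},j_\alpha]$. Then $U_\alpha$ minimizes $\psi_\alpha(U)=n_Z(U)-\theta_\alpha\dim U$. With $D=j_\alpha-\dim(U_\alpha\cap U_{\alpha+1})$, submodularity gives
$$\psi_\alpha(U_\alpha\cap U_{\alpha+1})+\psi_{\alpha+1}(U_\alpha+U_{\alpha+1})\le\psi_\alpha(U_\alpha)+\psi_{\alpha+1}(U_{\alpha+1})-(\theta_{\alpha+1}-\theta_\alpha)D.$$
Therefore $D=0$ and $U_\alpha\subseteq U_{\alpha+1}$. The sets $S_\alpha=\operatorname{supp}(ZU_\alpha)$ are also nested. For $\alpha<m$ we have $n_\alpha<N$, so $|S_\alpha|=n_\alpha$.

Average an optimal solution of (6) as in Lemma 2(a), with $e_j=d_j$. Put $u_\alpha^*=1-\min_{\beta\ge\alpha}\bar v_\beta$. Then $u_\alpha^*\le\bar u_\alpha$, and $u_\alpha^*$ is nonincreasing in $\alpha$. Define the hyperparameters as follows:

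- $\gamma_i=\lambda^{1-u_\alpha^*}$ for $i\in S_\alpha\setminus S_{\alpha-1}$, and $\gamma_i=0$ outside $S_m$;
- $B$ acts as $\lambda^{-\bar v_\beta}$ on $U_\beta\cap U_{\beta-1}^\perp$.

A row indexed by $i\in S_\alpha\setminus S_{\alpha-1}$ lies in $U_{\alpha-1}^\perp$. On that subspace the eigenvalues of $\gamma_iB$ are $\lambda^{1-u_\alpha^*-\bar v_\beta}\ge1$, with $\beta\ge\alpha$. So (5) gives
$$f\le\lambda^{-1}\|Y-\Phi Z\|_F^2+\|Z\|_F^2.$$
Also $\gamma_{(k)}=\lambda^{1-u^*_\alpha}$ for $k\in I_\alpha$, and $\gamma_{(k)}=0$ for $n<k\le N$. By Lemma 1(a),
$$\log|\Sigma_y|\le NL\log\lambda+\sum_{\alpha,\beta}|I_\alpha||J_\beta|(u_\alpha^*+\bar v_\beta)_+\log\frac1\lambda+C\le(NL-h(Z))\log\lambda+C.$$

(b) The case $Z=0$ is immediate, so let $Z\ne0$. If $|T|<d_j(Z)$ and $Q\in\mathbb R^{L\times j}$ has orthonormal columns, then $\sum_{i\notin T}\|Z_iQ\|_2^2>0$. By compactness this sum is at least some $c>0$ for all such $j,T,Q$. The bound persists, with a smaller $c$, on a neighborhood $\mathcal N$ of $Z$.

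If $\widehat X\in\mathcal N$, Lemma 1(b) gives $s_{kj}\ge c/f$ for $k\le d_j(Z)$. By Lemmas 1(a) and 2(b),
$$\mathcal L\ge f+NL\log\lambda+h(Z)\log\frac{c}{f\lambda}-C.$$
Finally, $f-h(Z)\log f$ is bounded below. ∎

### D. Proof of Theorem 4

We use Stewart's theorem [17]: if $\Psi$ has full row rank, then $\|\Delta\Psi^T(\Psi\Delta\Psi^T)^{-1}\|_2$ is bounded uniformly over positive diagonal $\Delta$. Apply it to $\Psi=[\Phi,I]$ and $\Delta=\operatorname{diag}(b_j\Gamma,\lambda I)$, allowing zeros in $b_j\Gamma$ by continuity. By (4), $\|\widehat X\|_F\le C\|Y\|_F$ for all $\Theta$.

Lemma 3(a) gives $\min\mathcal L\le(NL-h^*)\log\lambda+C$. Since $\mathcal L\ge f+NL\log\lambda$, every minimizer has $f\le h^*\log(1/\lambda)+C$. Lemma 1(b) then gives $\Phi\widehat X\to Y$. So each limit point $Z$ is a solution, and Lemma 3(b) forces $h(Z)\le h^*$.

For the lower bound on the minimum, cover the compact set $\{Z:\Phi Z=Y,\ \|Z\|_F\le C\|Y\|_F\}$ by finitely many of the neighborhoods in Lemma 3. For small $\lambda$, every minimizing $\widehat X$ lies in their union, and Lemma 3(b) applies. ∎

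### E. Proof of Lemma 4

(a) Under (A), the inclusion $\mathcal Y\subseteq E_T$ yields a solution supported in $T$. This solution must be $X_{\rm gen}$, so $T=S$.

Under (B), let $|T|\le K$ and $T\ne S$. Some $i\in S\setminus T$ exists, and $\phi_i\notin E_T$ because $|T|+1\le N$. Thus $\dim(E_S\cap E_T)<K$, and (B) gives $\dim(\mathcal Y\cap E_T)<r$.

(b) Put $p=j-(L-r)$. Since $d_{L-r}=0$ and $d_L=K$, convexity gives $\underline d_j\le Kp_+/r$. The case $p\le0$ is trivial, and the case $p=r$ follows from (a).

Let $1\le p\le r-1$, and let $U$ and $T$ attain (7). As $\operatorname{rank}Y_0=r$, we have $\dim(\mathcal Y\cap E_T)\ge\dim Y_0U\ge p$.

Under (B), this gives $|T|\ge K-r+p\ge Kp/r$.

Under (A), first suppose $|S\cup T|\le N$. The columns indexed by $S\cup T$ are then independent, so $\operatorname{supp}(X_{\rm gen}U)\subseteq T$ and $e_j\ge d_j$. Otherwise $E_S+E_T=\mathbb R^N$, so $p\le\dim(E_S\cap E_T)=K+|T|-N$. Since $K\ge r$, the quantity $N-K+p-Kp/r$ is nonincreasing in $p$. Evaluating it at $p=r-1$ gives
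$$e_j-\frac{Kp}{r}\ \ge\ N-K+p-\frac{Kp}r\ \ge\ N+r-1-\frac{(2r-1)K}{r}\ \ge\ 0.\qquad∎$$

### F. Proof of Lemma 5

By (7), Lemma 4(a) and compactness, there is $\rho>0$ such that:

- $\|P_T^\perp Y_0Q\|_F\ge\rho$ whenever $|T|<e_j$ and $Q\in\mathbb R^{L\times j}$ has orthonormal columns;
- $\|P_T^\perp Y_0\|_F\ge\rho$ whenever $|T|=K$ and $T\ne S$.

Take $\sigma$ so small that $\|V\|_F\le\rho/2$. Lemma 1(c) then gives
$$(\lambda+s_{kj})f\ge c\quad\text{for }k\le e_j,\qquad(\lambda+s_{K+1,L})f\ge c\quad\text{if }T_K\ne S.\tag{10}$$

(a) Put $\mu=\max(\lambda,\sigma^2)$, so that $\mu/(C_0(1+f))\le\lambda\le\mu$. Then
$$\log(\lambda+s_{kj})\ge\log\mu-\log(C_0(1+f))+\log_+(s_{kj}/\mu).$$
Summing, and absorbing $NL\log(1+f)$ into $f/2+C$, we obtain
$$\mathcal L\ge f/2+NL\log\mu+\sum_{k\le N}\sum_j\log_+(s_{kj}/\mu)-C.\tag{11}$$

Since $h\le KL<NL$, the right side of (8) tends to $-\infty$ as $\sigma\to0$. Comparing with (11) shows that $\mu\to0$ and $\lambda f\le2NL\mu\log(1/\mu)\to0$, uniformly over the $\Theta$ under consideration. For small $\sigma$, (10) therefore gives $s_{kj}\ge c/f$ for $k\le e_j$.

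By Lemma 4(b), we may apply Lemma 2(b) with $Z=X_{\rm gen}$ to the rows $k\le K$ in (11). Keeping also the term $(k,j)=(K+1,L)$, we get
$$\mathcal L-(NL-h)\log\sigma^2\ \ge\ \Big(\frac f2-h\log f\Big)+(NL-h)\log\frac{\mu}{\sigma^2}+\log_+\frac{s_{K+1,L}}{\mu}-C.$$
The first term on the right is bounded below and tends to infinity with $f$. The next two terms are nonnegative. This gives the lower bound on $\mathcal L$ and, together with (8), it gives (9).

(b) For small $\sigma$, (9) and (10) give $T_K=S$. Since $e_L=K$, they also give $s_{KL}\ge c$. By Lemma 1(b), both $Y-\Phi\widehat X$ and $\widehat X_{S^c}$ have norm at most $C\sigma$. Finally,
$$\Phi_S(\widehat X-X_{\rm gen})_S=V-(Y-\Phi\widehat X)-\Phi_{S^c}\widehat X_{S^c},$$
and $\Phi_S$ is injective. ∎

### G. Proof of Theorem 1

Put $\sigma^2=\lambda$, so that $\|V\|_F\le\sqrt L\,\sigma$. By Lemma 3(a) with $Z=X_{\rm gen}$, every point within $1$ of the minimum satisfies (8) for a suitable $C_0$. Lemma 5 gives the error bound and $f\le C$. After normalizing $b_L=1$, it also gives
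$$\gamma_l\ge c\quad(l\in S),\qquad\gamma_l\le C\lambda\quad(l\notin S).$$

Suppose that a global minimizer has $\gamma_i>0$ for some $i\notin S$. Put
$$g_j=\Sigma_j^{-1}\phi_i,\qquad a_j=\phi_i^Tg_j,\qquad a=\sum_jb_ja_j.$$
By (4), stationarity in $\gamma_i$ reads
$$a=\sum_jb_j(\phi_i^Tw_j)^2=\sum_jb_j\big(g_j^TVq_j+g_j^TY_0q_j\big)^2.\tag{12}$$

*The left side.* The vector $\xi=P_S^\perp\phi_i$ is nonzero, and $\xi^T\Sigma_L\xi\le C\lambda\|\xi\|_2^2$. By the Cauchy–Schwarz inequality,
$$a\ge a_L\ge\frac{(\xi^T\phi_i)^2}{\xi^T\Sigma_L\xi}\ge\frac c\lambda.$$

*The noise term.* Since $\lambda\|g_j\|_2^2\le a_j\le C/\lambda$, we have $(g_j^TVq_j)^2\le\kappa a_j$.

*The signal term.* We bound it in two ways. First, $\lambda\|w_j\|_2^2\le f\le C$, so
$$|g_j^TY_0q_j|\le|\phi_i^Tw_j|+|g_j^TVq_j|\le C\lambda^{-1/2}.$$
Second, writing $\Gamma_S=\operatorname{diag}(\gamma_l)_{l\in S}$, the equation $\Sigma_jg_j=\phi_i$ gives
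$$\Phi_S\Gamma_S\,(b_j\Phi_S^Tg_j)=\phi_i-\Big(\lambda I+b_j\sum_{l\notin S}\gamma_l\phi_l\phi_l^T\Big)g_j.$$
The right side is bounded, because $\|g_j\|_2\le C/\lambda$. Hence $b_j\|\Phi_S^Tg_j\|_2\le C$, and so $b_j|g_j^TY_0q_j|\le C$. Multiplying the two bounds gives $b_j(g_j^TY_0q_j)^2\le C\lambda^{-1/2}$.

The triangle inequality in (12) now yields $\sqrt a\le\sqrt{\kappa a}+C\lambda^{-1/4}$. For small $\lambda$ this contradicts $a\ge c/\lambda$. Thus $\operatorname{supp}\widehat\gamma=S$. The rows of $\widehat X$ outside $S$ vanish by (4), and those in $S$ are nonzero by the error bound. ∎

### H. Proof of Theorem 2

We need Edmonds' theorem [18]. For a matroid on a finite set $T$ with rank function $\operatorname{rk}$, and for $p\ge0$, it states that
$$R(p):=\min_{A\subseteq T}\{\operatorname{rk}(A)+p(T\setminus A)\}$$
is the maximum of $x(T)$ over all $x\le p$ in the convex hull of the indicator vectors of independent sets. The following consequence is of a kind familiar in discrete convex analysis.

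**Lemma 6.** *Suppose $u(I)\ge\operatorname{rk}(I)$ for every $L$-subset $I$ of $T$. Then $\langle p,u\rangle\ge R(p)$ for every $p\in[0,1]^T$ with $p(T)=L$.*

*Proof.* Edmonds' theorem gives a random independent set with marginals at most $p$ and expected size $R(p)$. Adding elements at random produces a random set $I$ with marginals exactly $p$ and $\mathbb E\operatorname{rk}(I)\ge R(p)$. Among all distributions with these two properties, choose one that minimizes $\mathbb E|I|^2$.

If $|I|$ is not always $L$, the support of this distribution contains sets $I,I'$ with $|I|>L>|I'|$. We claim that some $i\in I\setminus I'$ satisfies
$$\operatorname{rk}(I-i)+\operatorname{rk}(I'+i)\ge\operatorname{rk}(I)+\operatorname{rk}(I').$$
Otherwise, every $i\in I\setminus I'$ lowers the rank when removed from $I$ and lies in the closure of $I'$. The first property gives $\operatorname{rk}(I)=\operatorname{rk}(I\cap I')+|I\setminus I'|>\operatorname{rk}(I')$. The second gives $\operatorname{rk}(I)\le\operatorname{rk}(I')$, a contradiction.

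Move a little mass from $I$ to $I-i$, and the same mass from $I'$ to $I'+i$. This preserves both properties and lowers $\mathbb E|I|^2$, which is impossible. Hence $|I|=L$ always, and $\langle p,u\rangle=\mathbb E\,u(I)\ge R(p)$. ∎

*Step 1: an event of high probability.* Let $|T|=N$, and let $I\subseteq T$ with $|I|=L$. The $L\times L$ matrix $(\Phi_T^{-1}Y)_I$ has independent Gaussian columns, each with covariance at least $c\sigma^2$ times the identity. Condition on all columns but one, and project that column onto a unit normal to the others. Its distance from their span is then below $\tau\sigma$ with probability at most $C\tau$.

The least singular value is at least $L^{-1/2}$ times the least of these distances. By a union bound, there are $c_0,C_0$ such that with probability at least $1-\delta$:

- $\|W\|_F\le C_0$;
- every such matrix has least singular value at least $2c_0\sigma$.

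We work on this event. Write $h=h(X_{\rm gen})$ and $t=\log(1/\sigma^2)$. By Lemma 3(a) with $\lambda=\sigma^2$, and after enlarging $C_0$, some $\Theta$ satisfies (8) with a margin of $1$. It therefore suffices to prove (9) and a lower bound on $\mathcal L$ for every $\Theta$ satisfying (8). Lemma 5(b) then completes the proof.

Choose $\epsilon>0$ with $\|\Phi_T^{-1}\|_2\sqrt\epsilon\le c_0$ for every $N$-set $T$. If $\lambda(1+f)\ge\epsilon\sigma^2$, Lemma 5(a) applies. So assume $\lambda(1+f)<\epsilon\sigma^2$. Then $\|Y-\Phi\widehat X\|_F\le\sqrt\epsilon\,\sigma$.

*Step 2: determinant inequalities.* Put $T=T_N$, and define
$$Z=\Phi_T^{-1}\Phi\widehat X,\qquad Z^0=\Phi_T^{-1}Y_0,$$
with rows indexed by $T$. Let $\operatorname{rk}(A)=\operatorname{rank}Z^0_A$.

For each $L$-subset $I$ of $T$, all singular values of $Z_I$ are at least $c_0\sigma$. Since $\|Z-Z^0\|_F\le C\sigma$, the largest $\operatorname{rk}(I)$ of them are at least $c$. Therefore
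$$\det(Z_I)^2\ge c\,\sigma^{2(L-\operatorname{rk}(I))}.\tag{13}$$
In particular, $\widehat X$ has rank $L$, so $B\succ0$. Every row of $Z$ is nonzero, so $\gamma_{(N)}>0$. Normalize $\det B=1$.

Each row $Z_k$ equals $\widehat X_k$ plus a combination, with bounded coefficients, of rows $\widehat X_i$ with $i\notin T$. These rows have $\gamma_i\le\gamma_k$. By (5),
$$Z_kB^{-1}Z_k^T\le C\gamma_kf\qquad(k\in T).\tag{14}$$
Hadamard's inequality gives $\det(Z_I)^2=\det(Z_IB^{-1}Z_I^T)\le\prod_{k\in I}(C\gamma_kf)$. Combining this with (13), for a suitable constant $C_1$ the numbers
$$u_k=t^{-1}\log\big(C_1(1+f)\gamma_k/\sigma^2\big)\qquad(k\in T)$$
satisfy $u(I)\ge\operatorname{rk}(I)$ for every $L$-subset $I$.

Let $p^0$ have all entries equal to $L/N$. Lemma 1(a) gives $\mathcal L\ge f+L\sum_{k\in T}\log\gamma_k-C$, and hence
$$\mathcal L-(NL-h)\log\sigma^2\ge f/2+t\big(N\langle p^0,u\rangle-h\big)-C.\tag{15}$$

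*Step 3: the terms of $R(p^0)$.* For $A\subseteq T$, let $U=\ker Z_A^0$ and $j=\dim U=L-\operatorname{rk}(A)$. Then $Y_0U\subseteq E_{T\setminus A}$, so $|T\setminus A|\ge e_j$. If $j<L$, Lemmas 4(b) and 2(c) give
$$N\big(\operatorname{rk}(A)+p^0(T\setminus A)\big)\ge N(L-j)+L\,\underline d_j(X_{\rm gen})\ge h+1.$$
If $j=L$, Lemma 4(a) leaves two possibilities.

- $|T\setminus A|\ge K+1$. The same expression is then at least $(K+1)L\ge h+1$.
- $T\setminus A=S$. The expression then equals $KL\ge h$. We call this the exceptional term.

By Lemma 6, $N\langle p^0,u\rangle\ge h$. So (15) gives the lower bound on $\mathcal L$ and, together with (8),
$$f\le C,\qquad N\langle p^0,u\rangle\le h+C/t.$$
For small $\sigma$, the exceptional term must therefore be present, and $h=KL$. Thus $S\subset T$ and $Z^0_S=(X_{\rm gen})_S$. Moreover $r=L$, because $h\le Kr$.

*Step 4: localization.* For distinct $k,l\in T$, form $p$ from $p^0$ by adding $1/(2N)$ at $k$ and subtracting $1/(2N)$ at $l$. Since $1\le L<N$, we have $p\in[0,1]^T$. Each term of $NR$ changes by at most $1/2$, so the exceptional term is still minimal. Hence $R(p)=p(S)$.

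Put $\tilde u=u-\mathbf 1_S$. We have $\langle p,\tilde u\rangle\ge0$ by Lemma 6, and $0\le\langle p^0,\tilde u\rangle\le C/t$ by Step 3. It follows that $\tilde u_l-\tilde u_k\le C/t$ for all $k,l$, and then that $|\tilde u_k|\le C/t$. Consequently
$$c\le\gamma_k\le C\quad(k\in S),\qquad\gamma_k\le C\sigma^2\quad(k\in T\setminus S).$$
Since $T$ indexes the $N>K$ largest variances, $\gamma_{(K+1)}\le C\sigma^2$.

As $r=L$, the least singular value of $Z_S$ is at least $c$. Summing (14) over $S$ gives $\operatorname{Tr}B^{-1}\le C$. With $\det B=1$, this gives $b_L\le C$. Hence $s_{K+1,L}\le C\sigma^2$. Together with $f\le C$ and $\lambda<\epsilon\sigma^2$, this is (9). ∎

### I. Proof of Theorem 3

Put $K'=N-K+r-1$. The inequality $K>K^*(N,r)$ is equivalent to
$$rK'+K+1\le rK.\tag{16}$$
In particular $r\ge2$ and $K'<K$, so $2K-N\ge r$.

Choose a set $S$ of size $K$. Choose sets $D_1\subset D_2\subset D_3$, disjoint from $S$, of sizes $K'$, $K$ and $K+1$. By the URP, disjoint sets $A,A'$ of size at most $N$ satisfy $\dim(E_A\cap E_{A'})=(|A|+|A'|-N)_+$. The spaces $F_\ell=E_S\cap E_{D_\ell}$ therefore have dimensions $r-1$, $2K-N$ and $2K-N+1$ for $\ell=1,2,3$.

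Fix a basis $y_1,\dots,y_{r-1}$ of $F_1$. For $z\in F_3$, define
$$Y(z)=[0,\dots,0,y_1,\dots,y_{r-1},z]\in\mathbb R^{N\times L},$$
and let $X(z)$ be the solution of $\Phi X=Y(z)$ supported in $S$.

*Step 1: a reference point.* For $S'\subset S$ with $|S'|=K-r$, the subspace $(E_{S'}\cap E_{D_2})+F_1$ of $F_2$ has dimension at most $2K-N-1$. Choose $z_0\in F_2$ outside all of these subspaces.

Then $Y(z_0)$ has rank $r$. Since $E_{S'}\cap E_{D_1}=\{0\}$, its column space meets each $E_{S'}$ trivially. So every $r$ rows of $X(z_0)$ indexed by $S$ are independent. This gives
$$d_{L-r+p}(X(z_0))\ge K-r+p\ge Kp/r\qquad(1\le p\le r).$$
By Lemma 2(c), $h(X(z_0))=Kr$. By Lemma 3(b), there are an open neighborhood $\mathcal N$ of $X(z_0)$ and a constant $C_1$ such that, for any data and any $\lambda\le1$,
$$\widehat X\in\mathcal N\quad\Longrightarrow\quad\mathcal L\ge(NL-Kr)\log\lambda-C_1.\tag{17}$$

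*Step 2: the source matrix.* Let $|A|=K$ and $A\ne S$. We claim that $F_3\not\subseteq E_A$. If $|S\cup A|\ge N$, then $\dim(E_S\cap E_A)=2K-N<\dim F_3$. Otherwise $F_3\cap E_A\subseteq E_{S\cap A}\cap E_{D_3}$, which has dimension at most $2K-N$. This proves the claim.

We can therefore choose $z\in F_3$ arbitrarily close to $z_0$ and outside every such $E_A$. Then $X_{\rm gen}=X(z)$ has rank $r$ and exactly $K$ nonzero rows, and it is the unique sparsest solution for $Y=Y(z)$. For $z$ close enough to $z_0$, it lies in $\mathcal N$.

*Step 3: a point of lower cost.* Let $Z$ be the solution supported in $D_3$. Its rows outside $D_1$ vanish except in the last column. The last entry of the row indexed by $D_3\setminus D_2$ has magnitude $\epsilon>0$, and $\epsilon\to0$ as $z\to z_0$.

Take $B=\operatorname{diag}(0,\dots,0,\lambda,\dots,\lambda,1)$, with $r-1$ entries equal to $\lambda$. Take
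$$\gamma_i=1/\lambda\ \text{ on }D_1,\qquad\gamma_i=1\ \text{ on }D_2\setminus D_1,\qquad\gamma_i=\epsilon^2\ \text{ on }D_3\setminus D_2,$$
and $\gamma_i=0$ elsewhere. For $\lambda,\epsilon\le1$, (5) gives $f\le\|Z\|_F^2+1$. By Lemma 1(a) and then (16),
$$\begin{aligned}\mathcal L&\le NL\log\lambda+\big((r-1)K'+2K'+K-K'\big)\log\tfrac1\lambda+\log\big(1+\tfrac{\epsilon^2}\lambda\big)+C_2\\&\le(NL-Kr)\log\lambda+\log(\lambda+\epsilon^2)+C_2.\end{aligned}$$
The constant $C_2$ is uniform for $z$ near $z_0$.

Fix $z$ so close to $z_0$ that $\log(2\epsilon^2)<-C_1-C_2$. For all $\lambda\le\epsilon^2$, the last bound is then strictly below the right side of (17). So no global minimizer has $\widehat X\in\mathcal N$, while $\mathcal N$ contains a ball around $X_{\rm gen}$. ∎

## References

[1] Z. Zhang and B. D. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 5, 2011. arXiv:1102.3949.

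[2] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[3] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, no. 8, 2004.

[4] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, no. 7, 2007.

[5] D. P. Wipf, J. P. Owen, H. T. Attias, K. Sekihara and S. S. Nagarajan, "Robust Bayesian estimation of the location, orientation, and time course of multiple correlated neural sources using MEG," *NeuroImage*, vol. 49, 2010.

[6] S. F. Cotter, B. D. Rao, K. Engan and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 53, no. 7, 2005.

[7] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," arXiv:1004.4529.

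[8] Y. Zhang, Z. Zhu and Y. Xia, "Block sparse Bayesian learning: A diversified scheme," *NeurIPS*, 2024. arXiv:2402.04646.

[9] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930.

[10] J. C. Ye, J. M. Kim and Y. Bresler, "Improving M-SBL for joint sparse recovery using a subspace penalty," arXiv:1503.06679.

[11] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560.

[12] C. Améndola, K. Kohn, P. Reichenbach and A. Seigal, "Invariant theory and scaling algorithms for maximum likelihood estimation," arXiv:2003.13662.

[13] H. Derksen and V. Makam, "Maximum likelihood estimation for matrix normal models via quiver representations," arXiv:2007.10206.

[14] D. P. Wipf, B. D. Rao and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Inf. Theory*, vol. 57, no. 9, 2011.

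[15] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory*, vol. 37, no. 5, 1991.

[16] H. Randriambololona, "Harder-Narasimhan theory for linear codes," arXiv:1609.00738.

[17] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[18] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
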